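# Two Query Thresholds for Removing Diffusion Watermarks Hidden by a Secret Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent diffusion watermarks can hide their decision boundary behind a secret rotation of $\mathbb R^d$, which detector queries gradually expose. We ask how the distortion needed to remove the watermark from a fresh sample depends on the number $Q$ of queries made beforehand. We work with ideal pseudorandom codes and fixed error tolerances, as $d\to\infty$. For the boundary-hiding defense, the answer is a staircase with two steps, at $Q\asymp d$ and $Q\asymp d^2$, and we compute its three levels exactly. One batch of queries attains each level in polynomial time, and adaptive queries with unbounded computation do no better. The main lower bound holds for any detector: $o(d^2)$ bits about a random rotation are essentially worth no more than one universal perturbation. We also compute the staircase of Lee and Chang's hybrid scheme under batched queries. Its advantage factor over white noise is $\sqrt2\sec(\pi\tau)$ at tolerance $\tau$, which corrects the stated $\sqrt2$.

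## I. Introduction

Pseudorandom codes give undetectable watermarks for latent diffusion models by prescribing the signs of the initial noise [1], [2]. These watermarks are cheap to erase, because an attacker can flip the smallest coordinates. The boundary-hiding (BH) defense [3] conceals the coordinates with a secret rotation.

Lee and Chang [4] recovered this rotation experimentally from $d^2$ batched detector queries. They argued from a bound for independent component analysis that about this many are needed, and proposed a hybrid of long-term and one-time rotations.

Recovering the key and removing the watermark are different tasks, however. An operator who limits queries or replaces keys needs to know:

> *After $Q$ detector answers, how much distortion does it take to remove the watermark from the next sample?*

One might expect a gradual decline as the $d^2$ key entries leak. Table I shows that the cost instead drops twice and is constant in between.

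**Table I.** Limiting root-mean-square removal cost in the ideal-code model. Here $\sigma=\tan\pi\tau$ is the cost of white noise, $z=\Phi^{-1}(\frac12+\tau)$ and $u=\Phi^{-1}(\frac{1+\tau}2)$. Brackets give values at $\tau=0.1$, where $\sigma=0.325$.

| Queries | BH (batched or adaptive) | Hybrid (batched) |
|---|---|---|
| $Q=o(d)$ | $\sin\pi\tau$ [0.309] | $\sin\pi\tau$ [0.309] |
| $Q=\omega(d)$ and $Q=o(d^2)$ | $z/\sqrt{1+z^2}$ [0.246] | $\sigma/\sqrt{2+\sigma^2}$ [0.224] |
| $Q=\omega(d^2)$ | $\sqrt{\tau-2u\varphi(u)}$ [0.023] | $\sin(\pi\tau)/\sqrt2$ [0.219] |

At the first step the adversary learns a *universal perturbation*: one vector that beats random noise on almost every future sample. Nothing further helps until order $d^2$ queries, when the perturbation can be tailored to the target.

Our contributions are as follows.

1. **A leakage bound for any detector** (Theorem 1). With $o(d^2)$ bits about a Haar rotation, an adversary does essentially no better than rescaling the target and adding a fixed vector.
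2. **The BH staircase** (Theorem 2). It includes a single-batch attack at the linear threshold, and provable approximate key recovery in polynomial time at the optimal quadratic threshold, with no logarithmic loss.
3. **The hybrid staircase for one batch** (Theorem 3). It gives the scheme's exact security factor. For small $\tau$, the hybrid is cheaper to attack than BH throughout the middle regime.

The results transfer to efficient adversaries against real instantiations with ideal pseudorandom codes of radius below $1/4$ (Theorem 4).

## II. Background

### A. The Two Schemes

An *ideal* pseudorandom code [6] is computationally indistinguishable, given encoding and decoding oracles, from the following functionality. The encoder returns uniformly random strings. The decoder recognizes exactly the strings within a given Hamming radius of a previously issued one. We first analyze both schemes with this functionality and truly random matrices.

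**BH.** The key is a Haar orthogonal matrix $A$. Sample $j$ is the row vector $Y_j=X_jA$, with independent $X_j\sim\mathcal N(0,I_d)$. We call $qA^\top$ the *hidden coordinates* of $q$. The detector accepts $q$ if $\mathrm{fl}(X_j,qA^\top)\le\tau$ for some issued $j$. Here $\mathrm{fl}$ is the fraction of coordinates with different signs, and $\operatorname{sgn}0=1$.

**Hybrid.** Sample $j$ is $Y_j=X_j\Lambda_j$, where $\Lambda_j=\operatorname{diag}(I_{d/2},B_j)A$ and $B_j$ is a fresh Haar matrix. The detector accepts $q$ if, for some issued $j$, the flip fractions between $X_j$ and $q\Lambda_j^\top$ are at most $\tau_1$ on the first half and at most $\tau$ on the second. Let $D$ be the span of the last $d/2$ rows of $A$, with projector $P_D$.

We fix constants $0<\tau<\tau_1<1/2$. In both schemes the $Y_j$ are independent standard Gaussian vectors, independent of all the secret matrices.

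### B. Notation and Two Facts

We write $\|\cdot\|$ for the Euclidean norm and $|x|=\|x\|/\sqrt d$ for vectors $x$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $G\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$. *High* probability means $1-o(1)$, and *overwhelming* probability means $1-e^{-\Omega(d)}$. Limits of random quantities are in probability.

If $|x-x'|\le\delta$, then at most $\delta d$ coordinates move by more than $\sqrt\delta$. Hence
$$\mathrm{fl}(x,x')\le\delta+\tfrac1d\#\{i:|x_i|\le\sqrt\delta\}.\tag{1}$$

**Lemma 1 (Angles).** *Let $y\ne0$ and $q$ be fixed vectors in $\mathbb R^n$ at angle $\theta$, with $\theta=\pi/2$ if $q=0$. Let $R$ be Haar and fix $\epsilon>0$. On any fixed set of at least $n/2$ coordinates, the flip fraction between $yR$ and $qR$ is within $\epsilon$ of $\theta/\pi$ with probability $1-e^{-\Omega(n)}$, uniformly in $y$ and $q$.*

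All lemmas are proved in the Appendix.

## III. Problem Setup

We use the removal game of [4], with an explicit, polynomially bounded query budget $Q=Q(d)$.

1. The adversary obtains polynomially many watermarked samples.
2. It makes $Q$ detector queries, in one batch (**REM2**) or adaptively (**REM3**).
3. It receives a fresh sample $Y$ and outputs $Y'$.

It *wins with budget $\rho$* if $|Y'-Y|\le\rho$ and the detector rejects $Y'$. For BH, we write $X$ and $X'$ for the hidden coordinates of $Y$ and $Y'$.

The **removal cost** is $\rho^*$ if both of the following hold.

- For each fixed $\rho>\rho^*$, some polynomial-time adversary wins with high probability.
- For each fixed $\rho<\rho^*$, every adversary, however powerful, wins with probability $e^{-\Omega(d)}$.

As in [3], arithmetic is over the reals. The polynomial may depend on $\rho$ and $\tau$.

## IV. Attacks with One Batch of Queries

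### A. Rescaling and Adding a Vector

Let $v$ be independent of $Y$, with $|v|\to1$. For $\zeta>0$ put
$$Y'=\frac{Y+\zeta v}{1+\zeta^2},\qquad\text{so that}\qquad|Y'-Y|\to\frac{\zeta}{\sqrt{1+\zeta^2}}.\tag{2}$$
A Gaussian $v$ flips a fraction $\arctan(\zeta)/\pi$ of the signs. Thus any $\zeta>\sigma$ defeats both schemes without queries, at cost arbitrarily close to $\sin\pi\tau$.

An earlier sample that an attack never uses has independent uniform signs. With overwhelming probability it causes no acceptance, so we ignore such samples.

### B. Probing the Detector

Let $c$ be a coefficient vector with $c_j=0$ and $\|c\|<\min(1,\sigma)$, and put $\sigma_c=\sqrt{\sigma^2-\|c\|^2}$. The *probe* $(j,c)$ consists of the $N$ queries
$$Y_j+\sum_lc_lY_l+\sigma_cW_n,\qquad W_n\sim\mathcal N(0,I_d).$$
From the answers $o_n\in\{0,1\}$, with $1$ for acceptance, the adversary computes
$$\hat w=\frac1N\sum_no_nW_n,\qquad\hat M=\frac1N\sum_no_n(W_n^\top W_n-I).$$

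**Lemma 2 (Probe moments).** *Fix signs $s_i$, numbers $t_i\in\mathbb R\cup\{+\infty\}$ and an integer $k$. For $W\sim\mathcal N(0,I_d)$, let $S=\#\{i:t_i+s_iW_i<0\}$ have mean $\mu$ and variance $\varsigma^2=\Omega(d)$. Put*
$$o=1[S\le k],\quad\lambda=\Pr[S=k],\quad w_i=s_i\varphi(t_i),\quad H=\operatorname{diag}(t_i\varphi(t_i)),$$
*with zero entries where $t_i=\infty$. Then:*

*(a) $\lambda=\varsigma^{-1}\varphi((k-\mu)/\varsigma)+O(d^{-3/4})$.*

*(b) $\|\mathbb E[oW]-\lambda w\|=O(d^{-1/2})$.*

*(c) For every orthogonal projector $\Pi$,*
$$\big\|\Pi\big(\mathbb E[o(W^\top W-I)]+\lambda H\big)\Pi\big\|_{\rm op}=O\big((1+\|w\Pi\|^2)/d\big).$$

Consider a probe of BH in hidden coordinates. Each query has correlation $c_l/\sqrt{1+\sigma^2}<\cos\pi\tau$ with $X_l$ for $l\ne j$. So, with overwhelming probability, only sample $j$ causes acceptance. We may therefore analyze the answers, given the samples, as independent copies of $o$ with
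$$s=\operatorname{sgn}X_j,\qquad t_i=s_i\Big(X_{ji}+\sum_lc_lX_{li}\Big)\Big/\sigma_c,\qquad k=\lfloor\tau d\rfloor.$$

The $t_i$ are i.i.d. with $\mathbb E\Phi(-t_i)=\arctan(\sigma)/\pi=\tau$. Hence $\varsigma^2=\Theta(d)$ with overwhelming probability, and $k-\mu=O_P(\sqrt d)$. By (a), for every $\epsilon>0$ there is $\kappa>0$ such that, for large $d$,
$$\Pr[\lambda\ge2\kappa/\sqrt d]\ge1-\epsilon.\tag{3}$$
Also $\mathbb E\|\hat w-\mathbb E\hat w\|^2\le d/N$ given the samples, so (b) yields
$$\|\hat w/\lambda-w\|=O_P(1+d/\sqrt N).\tag{4}$$
Thus $\omega(d)$ queries determine the direction of $w$.

### C. A Universal Perturbation for BH

The best fixed perturbation will turn out to be *flat*, with all hidden coordinates of equal magnitude. The vector $w$ is far from flat, since it concentrates where $t_i$ is small. The adversary cannot correct this coordinate by coordinate, because it does not know the basis. It can, however, take linear combinations of probes.

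For i.i.d. standard normal variables $x=(x_1,x_2,\dots)$, let $\mathcal L$ be the linear span of the functions
$$\psi_{j,c}(x)=\operatorname{sgn}(x_j)\,\sigma_c^{-1}\varphi\big((x_j+\langle c,x\rangle)/\sigma_c\big),$$
with $c$ finitely supported and as above. Every member of $\mathcal L$ is odd in $x$.

**Lemma 3 (Flattening).** *For every $\epsilon>0$ there is $F\in\mathcal L$ such that, for every $j$, the law of $F$ given $x_j>0$ is within 2-Wasserstein distance $\epsilon$ of the uniform law on $\{-1,1\}$.*

The function $F$ does not depend on $d$. Given $Q=\omega(d)$, the adversary divides its batch among the finitely many probes appearing in $F$. It rescales each $\hat w$ so that $|\hat w|=\|\psi_{j,c}\|_{L^2}$, and forms the corresponding linear combination $v$. By (4), the hidden coordinates of $v$ are within $o_P(1)$, in the norm $|\cdot|$, of $(F(X_{1i},X_{2i},\dots))_{i\le d}$.

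Now apply (2). By (1) and the law of large numbers,
$$\mathrm{fl}(X,X')\to\mathbb E\Phi(\zeta|F|)-\tfrac12=\Phi(\zeta)-\tfrac12+O(\epsilon),$$
$$\mathrm{fl}(X_j,X')\to\mathbb E\Phi(-\zeta F\operatorname{sgn}x_j)=\tfrac12+O(\epsilon).$$
The second line uses that $F\operatorname{sgn}x_j$ has the law of $F$ given $x_j>0$. For $\zeta>z$ and small $\epsilon$, the output is rejected. Its cost is $\zeta/\sqrt{1+\zeta^2}+O(\epsilon)$.

### D. Recovering the BH Rotation

**Lemma 4 (Key recovery).** *Fix a sufficiently small $\beta>0$. From one batch of $Q=\omega(d^2)$ queries, a polynomial-time algorithm finds an orthogonal $\hat A$ such that, with high probability, $\|\hat A-\Sigma A\|_F^2=O(\beta d)$ for some signed permutation matrix $\Sigma$.*

We use $\hat A$ to run a smoothed form of the smallest-coordinate attack of [3]. Suppose that
$$\rho^2>\mathbb E[Z^21_{|Z|\le u}]=\tau-2u\varphi(u).$$
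By approximating $x1_{|x|>u}$, choose $u'>u$ and an odd Lipschitz function $\chi$ with $\mathbb E(\chi(Z)-Z)^2<\rho^2$, such that $x\chi(x)$ is negative for $0<|x|<u'$ and positive for $|x|>u'$.

Output $Y'=\chi(Y\hat A^\top)\hat A$, applying $\chi$ coordinatewise. This is within budget with high probability. With $R=\Sigma^\top\hat AA^\top$,
$$X'-\chi(X)=\chi(XR^\top)(R-I)+\big(\chi(XR^\top)-\chi(X)\big).$$
Given $R$, the entries of $\chi(XR^\top)$ are i.i.d. and centered. Each term therefore has mean square $O(\|R-I\|_F^2/d)=O(\beta)$ in the norm $|\cdot|$. Gaussian concentration gives $|X'-\chi(X)|=O(\sqrt\beta)$ with high probability.

Finally, $\mathrm{fl}(X,\chi(X))\to2\Phi(u')-1>\tau$, and $\mathrm{fl}(X_j,\chi(X))\to1/2$ uniformly in $j$. By (1), the output is rejected when $\beta$ is small.

### E. Attacks on the Hybrid Scheme

Use the single probe $(1,0)$. Its queries pass the first-half test with overwhelming probability, since $\tau<\tau_1$. So Lemma 2 applies in the basis $\Lambda_1$, with $t_i=\infty$ on the first half and $k=\lfloor\tau d/2\rfloor$. Equations (3) and (4) hold as before.

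**With $Q=\omega(d)$.** Since $w$ lies in $D$, the vector $v=\hat w/|\hat w|$ satisfies $|v-vP_D|\to0$. Apply (2). The angle between $YP_D$ and $Y'P_D$ tends to $\arctan(\sqrt2\zeta)$. By Lemma 1, applied to the target's one-time rotation, its second-half test fails if $\zeta>\sigma/\sqrt2$. The cost approaches $\sigma/\sqrt{2+\sigma^2}$.

**With $Q=\omega(d^2)$.** Let $\Pi$ project onto $\hat w^\perp$, and let $\hat P$ project onto the top $d/2$ eigenvectors of $-\Pi\hat M\Pi$. By (4), $\|w\Pi\|=O_P(1)$. Lemma 2(c) and the sampling bound (9) in the Appendix show that $\hat H=-\Pi\hat M\Pi/\lambda$ is within $o_P(1)$ of $\Pi H\Pi$ in operator norm.

The matrix $\Pi H\Pi-H$ has bounded norm and rank at most two. Hence $\|\hat H-H\|_F=o_P(\sqrt d)$. Since $\operatorname{tr}\hat H\hat P\ge\operatorname{tr}\hat HP_D$,
$$\sum_{i>d/2}H_{ii}(1-\hat P_{ii})=\operatorname{tr}H(P_D-\hat P)\le\|\hat H-H\|_F\|P_D-\hat P\|_F=o_P(d).$$
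These $H_{ii}$ are i.i.d. and almost surely positive. It follows that
$$\|\hat P-P_D\|_F^2=2\sum_{i>d/2}(1-\hat P_{ii})=o_P(d).$$

For $\zeta>\sigma$ and a fresh $G$, output $Y+(\zeta G-\zeta^2Y)\hat P/(1+\zeta^2)$. Up to $o_P(1)$, this is attack (2) carried out inside $D$. The angle in $D$ tends to $\arctan\zeta>\pi\tau$, and the cost approaches $\sin(\pi\tau)/\sqrt2$.

In both attacks, the component of $Y'$ in $D^\perp$ is a positive multiple of that of $Y$, up to $o_P(1)$. By (1), every earlier sample fails its first-half test.

## V. Security Analysis

We first bound the value of arbitrary leakage. We then show that the attacks above are optimal, and finally pass to computational security.

### A. What Subquadratic Leakage Is Worth

Let $\mathcal S$ be a Borel set of pairs $(x,x')$ with $|x'-x|\le\rho$, to be read as the winning pairs in hidden coordinates. Let $\mathcal S^\delta$ consist of the pairs that can be moved into $\mathcal S$ by changing each component by less than $\delta$ in $|\cdot|$. Define
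$$U(\mathcal S,\delta)=\sup_{\alpha\in\mathbb R,\ n\in\mathbb R^d}\Pr[(G,\alpha G+n)\in\mathcal S^\delta].$$
Up to the slack $\delta$, this is the success probability of an adversary who knows the key, but must fix a scale and an additive vector before seeing the target.

**Theorem 1.** *For all $\rho,\delta>0$ there is $c>0$ such that the following holds for large $d$ and every such $\mathcal S$. Let $A$ be Haar, let $\Gamma$ be independent of $A$, and let $\ell\in\{0,1\}^Q$ be any random variable. Let $Y\sim\mathcal N(0,I_d)$ be independent of $(A,\Gamma,\ell)$, and let $Y'$ be any measurable function of $(\Gamma,\ell,Y)$. Then*
$$\Pr[(YA^\top,Y'A^\top)\in\mathcal S]\le2^{Q/(cd)}\big(U(\mathcal S,\delta)+e^{-cd}\big).$$

*Proof.* Put $\beta=\min\{1/4,\delta/(7+14\rho)\}$ and $m=\lfloor\beta^2d/8\rfloor$. For a fixed strategy $f:\mathbb R^d\to\mathbb R^d$, let $p_f(A)$ be its success probability given $A$. We claim that
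$$\mathbb E\,p_f(A)^m\le\big(U(\mathcal S,\delta)+e^{-\Omega(d)}\big)^m.\tag{5}$$

We may assume $|f(y)-y|\le\rho$ for all $y$. The left side of (5) is the probability that $f$ succeeds on $m$ independent targets $y_1,\dots,y_m$ under one key. We bound the chance of success on $y=y_l$, given success on the earlier targets.

Let $V=\operatorname{span}\{y_j,f(y_j):j<l\}$, and let $y^\perp$ be the component of $y$ orthogonal to $V$. Set
$$\alpha=\frac{\langle f(y),y^\perp\rangle}{\|y^\perp\|^2},\qquad\nu=f(y)-\alpha y,\qquad V'=V+\mathbb R\nu.$$
Then $\dim V'\le2m$, and the choice of $\alpha$ makes $y^\perp$ orthogonal to $V'$.

Condition on $y_1,\dots,y_l$ and on the action of $A^\top$ on $V'$. This determines the earlier outcomes, as well as $\alpha$ and $n=\nu A^\top$. Writing $x=yA^\top$, we have
$$f(y)A^\top=\alpha x+n.$$

Under this conditioning, $y^\perp A^\top$ is uniform on a sphere in $(V'A^\top)^\perp$. We may realize it as $|y^\perp|G^\perp/|G^\perp|$. Here $G$ is a standard Gaussian vector independent of the conditioning, and $G^\perp$ is its projection onto that subspace.

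Since $2m\le\beta^2d/4$, Gaussian concentration shows that
$$|y-y^\perp|,\qquad\big||y|-1\big|,\qquad|G-G^\perp|,\qquad\big||G|-1\big|$$
are all at most $\beta$ with overwhelming probability. For $y$ this holds given $A,y_1,\dots,y_{l-1}$, and hence given the earlier successes.

On this event $|x-G|\le6\beta$. Moreover,
$$|\alpha-1|=\frac{|\langle f(y)-y,y^\perp\rangle|}{\|y^\perp\|^2}\le\frac{\rho}{|y^\perp|}\le2\rho.$$
Success on $y$ therefore forces $(G,\alpha G+n)\in\mathcal S^\delta$. Multiplying the conditional bounds proves (5).

Now fix $\Gamma$. The value of $\ell$ selects one of $2^Q$ fixed strategies $f_\ell$. The success probability is at most
$$\mathbb E\max_\ell p_{f_\ell}(A)\le\Big(\sum_\ell\mathbb E\,p_{f_\ell}(A)^m\Big)^{1/m}\le2^{Q/m}\big(U(\mathcal S,\delta)+e^{-\Omega(d)}\big).\qquad\blacksquare$$

In the removal game, $\Gamma$ consists of the samples and the adversary's coins, and $\ell$ is the string of answers.

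We record one consequence of the budget. Suppose $\rho'=(\rho+2\delta)/(1-\delta)<1$. For each $(\alpha,n)$, with uniformly overwhelming probability,
$$|(\alpha-1)G+n|\ge(1-\delta)\sqrt{(1-\alpha)^2+|n|^2}.$$
To prove $U=e^{-\Omega(d)}$, we may thus assume $(1-\alpha)^2+|n|^2\le\rho'^2$. This implies
$$\alpha\ge1-\rho',\qquad|n|/\alpha\le z':=\rho'/\sqrt{1-\rho'^2}.\tag{6}$$

### B. The Boundary-Hiding Defense

**Theorem 2.** *Fix $0<\tau<1/2$. In the ideal-code model, the removal cost of BH in each of the three regimes is as in Table I, under both REM2 and REM3.*

*Proof.* Section IV gives the attacks under REM2. We prove the lower bounds under REM3. A win requires $\mathrm{fl}(X,X')>\tau$.

*Case $Q=o(d)$.* Let $\rho<\sin\pi\tau$. With overwhelming probability, every output within budget makes an angle with $Y$ that is below $\pi\tau$ by a constant. By Lemma 1, a fixed strategy wins with probability $e^{-\Omega(d)}$. Take a union bound over the $2^Q$ answer strings.

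*Case $Q=o(d^2)$.* Let $\rho<z/\sqrt{1+z^2}$, and let $\mathcal S$ be the set of pairs within budget with $\mathrm{fl}>\tau$. For small $\delta$ we have $z'<z$. By (6) and the concavity of $\Phi$ on $[0,\infty)$,
$$\mathbb E\,\mathrm{fl}(G,\alpha G+n)=\frac1d\sum_i\Phi(|n_i|/\alpha)-\frac12\le\Phi(z')-\frac12<\tau.$$

Apply (1) to both components. The flip fraction of any pair within $\delta$ of $(G,\alpha G+n)$ is bounded by a single average of independent bounded variables, whose mean is at most $\Phi(z')-\frac12+O(\sqrt\delta)$. For small $\delta$, Hoeffding's inequality gives $U(\mathcal S,\delta)=e^{-\Omega(d)}$. Theorem 1 applies, and its prefactor is $e^{o(d)}$.

*Any $Q$.* Flipping coordinate $i$ costs at least $X_i^2\ge u^2-(u^2-X_i^2)_+$ in squared distance. A win therefore requires
$$|X'-X|^2\ge\tau u^2-\frac1d\sum_i(u^2-X_i^2)_+.$$
The right side has mean $\tau-2u\varphi(u)$ and concentrates exponentially. $\blacksquare$

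**Remark (Both steps are strict).** We have $z<\sigma$, since $\tau=\mathbb E\Phi(\sigma|Z|)-\frac12<\Phi(\sigma)-\frac12$. Also $u<\min(1,z)$, so
$$\tau-2u\varphi(u)\le\tau u^2<\frac{u^2}{1+u^2}<\frac{z^2}{1+z^2}.$$
By Section IV-D, the conclusion of Lemma 4 for small $\beta$ is therefore impossible with $o(d^2)$ queries, even adaptive ones.

### C. The Hybrid Scheme

**Theorem 3.** *Fix $0<\tau<\tau_1<1/2$. In the ideal-code model, the removal cost of the hybrid scheme under REM2 in each of the three regimes is as in Table I.*

*Proof.* Section IV gives the attacks. For $Q=o(d)$, the argument of Theorem 2 applies to each half.

For the other regimes, we first remove the first-half test from the query phase, following [4, Lemma 1]. A batched query is independent of each Haar matrix $\Lambda_j$. By Lemma 1, its two flip fractions against sample $j$ differ by less than $\tau_1-\tau$ with overwhelming probability. Passing the second test then implies passing the first. A union bound shows that removing the first test changes the game with probability $e^{-\Omega(d)}$.

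Now condition on the samples, the coins, $Y$, the earlier $B_j$ and the last $d/2$ rows of $A$. These determine $Y'$. The target's bases of $D^\perp$ and $D$ remain uniformly random.

Fix $0<\theta<\pi\tau$. Let $\mathcal S$ be the set of pairs within budget whose restrictions to at least one half make an angle of at least $\theta$. By Lemma 1, except with probability $e^{-\Omega(d)}$, a win implies $(YA^\top,Y'A^\top)\in\mathcal S$.

*Any $Q$.* The norm $|\cdot|$ of each half of $YA^\top$ concentrates exponentially at $1/\sqrt2$. Turning that half by $\theta$ or more costs at least its norm times $\sin\theta$. Taking $\theta$ close to $\pi\tau$ gives the last entry.

*Case $Q=o(d^2)$.* If $\rho<\sigma/\sqrt{2+\sigma^2}$, then $\sqrt2z'<\sigma$ for small $\delta$. On either half, $G$ has norm near $1/\sqrt2$ and is nearly orthogonal to $n$. By (6), with overwhelming probability, every pair within $\delta$ of $(G,\alpha G+n)$ has angle at most $\arctan(\sqrt2z')+O(\delta)$ on each half. For $\theta$ close to $\pi\tau$ and small $\delta$, this gives $U(\mathcal S,\delta)=e^{-\Omega(d)}$. Apply Theorem 1. $\blacksquare$

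In [4], a scheme is *$c$-REM2-secure* if no efficient adversary outperforms, non-negligibly, white noise given $c$ times its budget.

**Corollary 1.** *In the setting of Theorem 3, the hybrid scheme is $c$-REM2-secure for $c>\sqrt2\sec\pi\tau$, and is not for $c<\sqrt2\sec\pi\tau$. Any $\omega(d)$ queries suffice to violate $\sqrt2$-REM2 security.*

*Proof.* By Lemma 1, white noise fails at levels bounded below $\sigma$ and succeeds at levels bounded above it, each with overwhelming probability. Dividing $\sigma$ by the last two hybrid costs gives $\sqrt{2+\sigma^2}>\sqrt2$ and $\sqrt2\sec\pi\tau$. $\blacksquare$

**Remark (The $\sqrt2$ factor).** Corollary 1 contradicts Theorem 1 of [4] as stated. The argument there shows that the perturbation alone is isotropic in each hidden half. But the same rotation acts on the target, so their inner product survives, and rescaling exploits it. Lee and Chang later noted the effect of rescaling without queries [5]. If (2) with Gaussian $v$ replaces white noise as the baseline, Theorem 3 gives exactly $\sqrt2$.

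### D. Computational Security

Assuming $2^{O(\sqrt n)}$-hardness of learning parity with noise, ideal pseudorandom codes of linear rate exist for every relative radius below $1/4$ [6, Corollary 5].

**Theorem 4.** *Instantiate BH with an ideal code of radius $\tau<1/4$, or the hybrid of [4] with one of radius $\tau_1<1/4$. Assume a secure pseudorandom function and matrix generator, keys and nonces of length $d^{\Omega(1)}$, and rejection when decoding fails. Then Theorems 2 and 3 and Corollary 1 hold for polynomial-time adversaries, with a negligible function in place of $e^{-\Omega(d)}$.*

*Proof.* The game and its outcome can be computed efficiently from the encoding and decoding oracles. We may therefore replace the code by its ideal functionality. The nonces then affect the game only through the pseudorandom function and the matrix generator. Replace these, in that order, by true randomness.

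With overwhelming probability no string is within the decoding radius of two issued codewords, since the radius is below $1/4$. The resulting game is that of Section III. $\blacksquare$

## VI. Discussion

**Removing the first step.** The drop at $Q\asymp d$ in BH comes from counting signs. Suppose the ideal detector instead accepts when, for some issued $j$,
$$\tfrac1d\langle\operatorname{sgn}X_j,x'\rangle\ge\sqrt{2/\pi}\,\cos(\pi\tau)\,|x'|.$$
By (1) and (6), with overwhelming probability every pair within $\delta$ of $(G,\alpha G+n)$ satisfies
$$\frac{\langle\operatorname{sgn}x,x'\rangle}{d\,|x'|}\ge\sqrt{2/\pi}\sqrt{1-\rho'^2}-O(\delta^{1/4}).$$
Theorem 1 then rules out every budget below $\sin\pi\tau$, even after $o(d^2)$ bits of arbitrary key leakage.

**Limitations.** The results are asymptotic and concern latent-space distortion; we report no experiments. Queries must precede the target, as in [4]. We do not determine the cost inside the windows $Q=\Theta(d)$ and $Q=\Theta(d^2)$. The constants in Lemma 3 and the running-time exponent in Lemma 4 may be very large. The linear attack on the hybrid, by contrast, needs only one sample and one average.

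## VII. Related Works

**Latent watermarks.** BH and the attack with a known basis are due to Lee, Fang, Wang and Chang [3]. The query model, the hybrid scheme and probing at noise level $\tan\pi\tau$ come from [4]. The later scheme of [5] obtains security against adaptive queries by reconstructing the issued latent, building on [6]. That changes the sampler and detector, whereas we determine what the two rotation-based schemes retain as queries accumulate.

**Oracle attacks.** Learning a watermark from a detector goes back to sensitivity attacks [7], [8]. Our $\hat w$ is the usual gradient estimate from binary decisions [9]. Universal perturbations were introduced in [10]. Głuch and Urbanke [11] bound the query complexity of adversarial attacks by counting transcripts, and obtain an $\Omega(d)$ bound from rotational symmetry. Our first regime uses that argument. Theorem 1 reaches $d^2$, although useful information already leaks at order $d$.

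**Techniques.** Theorem 1 combines the direct-product approach to advice (see, e.g., [12]) with a conditioning argument in the style of Bolthausen [13]. Lemma 4 rounds by tensor contraction, as in [14], [15]. The walk that freezes at $\pm1$ in Lemma 3 resembles that of Lovett and Meka [16].

## VIII. Conclusion

In the ideal-code model, the secret rotation loses its protection in two stages. Linearly many queries reveal a universal perturbation, and quadratically many allow the perturbation to be fitted to the target. We determined the resulting costs for BH under batched or adaptive access, and for the hybrid scheme under batched access.

## IX. Ethics Considerations

The attacks concern published research designs, and no deployed service was queried. The matching lower bounds are intended to help providers choose query limits and key lifetimes.

## References

[1] M. Christ, S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.

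[2] S. Gunn, X. Zhao, D. Song. An undetectable watermark for generative image models. ICLR 2025.

[3] D. Z. Lee, H. Fang, H. Wang, E.-C. Chang. Removal attack and defense on AI-generated content latent-based watermarking. CCS 2025.

[4] D. Z. Lee, E.-C. Chang. Provably secure diffusion watermarking against removal adversaries with batched detector access. arXiv:2610.39189.

[5] D. Z. Lee, E.-C. Chang. Towards computational robustness of latent diffusion watermarking against removal attacks with adaptive detector access. arXiv:2612.01318.

[6] O. Alrabiah, P. Ananth, M. Christ, Y. Dodis, S. Gunn. Ideal pseudorandom codes. STOC 2025; arXiv:2411.05947.

[7] I. Cox, J.-P. Linnartz. Public watermarks and resistance to tampering. ICIP 1997.

[8] J.-P. Linnartz, M. van Dijk. Analysis of the sensitivity attack against electronic watermarks in images. Information Hiding 1998.

[9] J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. IEEE S&P 2020.

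[10] S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. CVPR 2017.

[11] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML 2021.

[12] S. Aaronson. Limitations of quantum advice and one-way communication. Theory of Computing, 2005.

[13] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[14] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

[15] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.

[16] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.

## Appendix: Deferred Proofs

### A. Proof of Lemma 1

The case $q=0$ is a binomial tail bound. Otherwise, take independent standard Gaussian vectors $G,G'\in\mathbb R^n$. Up to positive scalars, $(yR,qR)$ has the law of
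$$(G,\ G\cos\theta'+G'\sin\theta'),$$
where $\theta'\in[0,\pi]$ is chosen to make the angle equal to $\theta$. Concentration of the Gram matrix of $G,G'$ gives $|\theta'-\theta|\le\epsilon$ with probability $1-e^{-\Omega(n)}$.

The number of flips is monotone in $\theta'$. For each fixed $\theta'$ it is binomial with parameter $\theta'/\pi$. Apply Hoeffding's inequality at $\theta\pm\epsilon$, truncated to $[0,\pi]$. $\blacksquare$

### B. Proof of Lemma 2

Let $p_i=\Phi(-t_i)$. Let $P_I$ be the mass function of $S$ with the indices in $I$ omitted, and write $\Delta P(k)=P(k)-P(k-1)$.

For $|I|\le2$, the corresponding characteristic function has modulus
$$\prod_{i\notin I}\big(1-4p_i(1-p_i)\sin^2(\xi/2)\big)^{1/2}\le e^{-\Omega(d)\xi^2}\qquad(|\xi|\le\pi).$$
Fourier inversion, and conditioning on one summand $i\notin I$, give respectively
$$\sup_k|\Delta^rP_I(k)|=O(d^{-(r+1)/2})\quad(r\le3),\qquad P_I=P_{I\cup\{i\}}-p_i\Delta P_{I\cup\{i\}}.\tag{7}$$

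For (a), apply Berry–Esseen to a window of $L=\lceil d^{1/4}\rceil$ integers starting at $k$. Both $P_\emptyset$ and the approximating normal density vary by $O(L/d)$ on this window. Dividing by $L$ gives error $O(L/d+1/(L\sqrt d))=O(d^{-3/4})$.

For the other parts, use $\mathbb E[Z1_{Z<-t}]=-\varphi(t)$ and $\mathbb E[(Z^2-1)1_{Z<-t}]=t\varphi(t)$. Expanding $o$ in one or two of the indicators that make up $S$ gives, for $i\ne l$,
$$\mathbb E[oW_i]=w_iP_i(k),\quad\mathbb E[o(W_i^2-1)]=-H_{ii}P_i(k),\quad\mathbb E[oW_iW_l]=w_iw_l\Delta P_{il}(k).\tag{8}$$
By (7), $P_i(k)=\lambda+O(1/d)$. This proves (b).

Put $r_I=\Delta P_I(k)$. By (7), $r_\emptyset=O(1/d)$ and $r_i-r_\emptyset=O(d^{-3/2})$. Also
$$r_{il}-r_i-r_l+r_\emptyset=p_ip_l\Delta^3P_{il}(k)=O(d^{-2}).$$
Let $e_i=w_i(r_i-r_\emptyset)$, so that $\|e\|=O(1/d)$. Then (8) becomes
$$\mathbb E[o(W^\top W-I)]=-\lambda H+r_\emptyset w^\top w+w^\top e+e^\top w+E.$$
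The matrix $E$ has diagonal entries $O(1/d)$ and other entries $O(d^{-2})$, so $\|E\|_{\rm op}=O(1/d)$. Multiplying by $\Pi$ on both sides proves (c). $\blacksquare$

### C. Proof of Lemma 3

We show that $\mathcal L$ can imitate a step of a martingale, and then run a martingale that stops near $\pm1$. Norms of functions are Gaussian $L^2$ norms, and $\overline{\mathcal L}$ is the closure of $\mathcal L$.

*Step 1: Hermite polynomials.* We have
$$\psi_{j,c}(x)=\frac{\operatorname{sgn}x_j}{2\pi}\int e^{i\xi x_j-\sigma^2\xi^2/2}\;e^{i\xi\langle c,x\rangle+\xi^2\|c\|^2/2}\,d\xi.$$
The last factor is the generating function of the Hermite polynomials, evaluated at $i\xi c$. Derivatives in $c$ are locally dominated by polynomials in $x$. So the derivatives at $c=0$ are $L^2$ limits of finite differences, and lie in $\overline{\mathcal L}$.

For even $K$, it follows that $\overline{\mathcal L}$ contains
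$$\operatorname{sgn}(x_j)\,C_K(x_j)\,h_K,\qquad C_K(y)=\mathbb E\cos(\xi_Ky/\sigma).$$
Here $h_K$ is any combination of Hermite polynomials of total degree $K$ in the other variables. The variable $\xi_K$ has density proportional to $\xi^Ke^{-\xi^2/2}$ on $(0,\infty)$, so it is the norm of a standard Gaussian vector in $\mathbb R^{K+1}$.

For fixed even $k$, couple $\xi_{K+k}\ge\xi_K$ by adding coordinates. Then
$$\|C_{K+k}-C_K\|\le\mathbb E(\xi_{K+k}-\xi_K)/\sigma\to0\qquad(K\to\infty).$$
On the other hand, let $\xi_K'$ be an independent copy of $\xi_K$. Jensen's inequality and $\operatorname{Var}\xi_K\le1$ give
$$\|C_K\|^2\ge\tfrac12\mathbb Ee^{-(\xi_K-\xi_K')^2/(2\sigma^2)}\ge\tfrac12e^{-1/\sigma^2}.$$

*Step 2: Independent noise of prescribed amplitude.* Let $h$ be an even polynomial in finitely many variables, with Hermite expansion $\sum_kh_k$ over even $k$. Take two fresh variables $y,y'$, and put
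$$\eta_K=\operatorname{sgn}(y)\,C_K(y)\,\mathrm{He}_K(y').$$
By Step 1, the function $\sum_k\operatorname{sgn}(y)C_{K+k}(y)\mathrm{He}_K(y')h_k$ belongs to $\overline{\mathcal L}$. It differs from $\eta_Kh$ by $o(\|\eta_K\|)$ as $K\to\infty$.

Let $\bar Z$ be $M^{-1/2}$ times the sum of $M$ copies of $\eta_K/\|\eta_K\|$ on disjoint fresh variables. The approximation errors are orthogonal, since each is odd in its own variable $y$. Thus the distance from $h\bar Z$ to $\mathcal L$ tends to zero as $K\to\infty$, uniformly in $M$.

For fixed $K$, the central limit theorem gives $\bar Z\to\mathcal N(0,1)$ in 2-Wasserstein distance as $M\to\infty$. This remains true, uniformly in $j$, given $x_j>0$, because that event affects at most one summand.

*Step 3: One martingale step.* Call a law *reachable* if the lemma holds with that law in place of the uniform law on $\{-1,1\}$. The point mass at $0$ is reachable, and limits of reachable laws are reachable.

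Let $b$ be even, bounded and Lipschitz. We claim that if the law of $T$ is reachable, then so is the law of $T+b(T)Z$, with $Z$ independent of $T$.

Choose $F\in\mathcal L$ approximating $T$. Since $F$ is odd, $b(F)$ is even, and so it is approximated in $L^2$ by an even polynomial in the variables of $F$. Step 2 then makes $F+b(F)\bar Z$ arbitrarily close to $\mathcal L$.

Given any event $x_j>0$, the variables $F$ and $\bar Z$ remain independent, with laws close to those of $T$ and $Z$. This conditioning increases $L^2$ errors by at most a factor $\sqrt2$. Since $b$ is bounded and Lipschitz, the claim follows.

*Step 4: Convergence to signs.* Fix a small $\beta>0$. Put $b(t)=(1-|t|)_+$ and
$$T_0=0,\qquad T_{r+1}=T_r+\beta b(T_r)Z_r,$$
with independent standard normal $Z_r$. Every $T_R$ is symmetric and has a reachable law, and
$$\mathbb ET_R^2=\beta^2\sum_{r<R}\mathbb Eb(T_r)^2.$$

The walk freezes when it leaves $(-1,1)$. Its overshoot at step $r$ is at most $b(T_r)(\beta|Z_r|-1)_+$. With $\gamma=\mathbb E(|Z|-1/\beta)_+^2$, this gives
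$$\mathbb E(|T_R|-1)_+^2\le\gamma\,\mathbb ET_R^2.$$
Hence $\|T_R\|\le1+\sqrt\gamma\|T_R\|$, and so $\|T_R\|\le2$ for small $\beta$.

The series $\sum_r\mathbb Eb(T_r)^2$ therefore converges, and $\|b(T_R)\|\to0$. We conclude that
$$\limsup_{R\to\infty}\big\||T_R|-1\big\|\le2\sqrt\gamma.$$
Since $\gamma\to0$ as $\beta\to0$, the uniform law on $\{-1,1\}$ is reachable. $\blacksquare$

### D. Proof of Lemma 4

*A sampling bound.* Condition on the samples and the key. For $K\le d$ independent probes of $N\ge d$ queries each, with overwhelming probability,
$$\sup_{\|\varepsilon\|=\|v\|=1}\Big|\sum_{j\le K}\varepsilon_j\,v(\hat M_j-\mathbb E\hat M_j)v^\top\Big|=O(\sqrt{d/N}).\tag{9}$$
Indeed, for fixed $\varepsilon$ and $v$, this is a sum of independent centered subexponential variables with weights $\varepsilon_j/N$. Bernstein's inequality bounds its tail at $t$ by $2e^{-cN\min(t^2,t)}$. A union bound over nets of size $e^{O(d)}$ gives (9).

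*Step 1: Probes.* Run the probes $(j,0)$ for $j\le K=\lceil C\log d\rceil$, with $N=\lfloor Q/K\rfloor$ queries each. The constant $C=C(\beta,\tau)$ is large. We analyze the algorithm in hidden coordinates, where the rows of $A$ are the standard basis vectors.

The diagonal entries of $H_j$ are $h_0(X_{ji})$, where $h_0(x)=(|x|/\sigma)\varphi(x/\sigma)$. Let $m_0$ and $s_0$ be the mean and standard deviation of $h_0(Z)$, and put $h=(h_0-m_0)/s_0$. This function is bounded.

By Lemma 2(b) and Markov's inequality, with high probability $\|\hat w_j-\lambda_jw_j\|\le d^{-0.4}$ for all $j$. Since $\lambda_j=O(d^{-1/2})$ and $\|w_j\|^2$ concentrates,
$$\hat\lambda_j:=\frac{\|\hat w_j\|}{\sqrt{d\,\mathbb E\varphi(Z/\sigma)^2}}=\lambda_j+O(d^{-0.9}).$$
Retain probe $j$ if $\hat\lambda_j\ge\kappa/\sqrt d$. The $\lambda_j$ are independent. By (3), for small enough $\kappa$, at most $\beta K/(2\|h\|_\infty^2)$ probes are discarded with high probability.

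*Step 2: An approximate tensor.* Let $\Pi$ project onto the orthogonal complement of all the $\hat w_j$. For unit $v$ in the range of $\Pi$, define vectors $T(v),b_i\in\mathbb R^K$ by
$$T(v)_j=\frac{-v\hat M_jv^\top/\hat\lambda_j-m_0}{s_0\sqrt K},\qquad(b_i)_j=\frac{h(X_{ji})}{\sqrt K}$$
for retained $j$, with zeros elsewhere. The adversary can compute $T$.

For retained $j$ we have $\|w_j\Pi\|=O(d^{0.1})$. Lemma 2(c) and (9) give, uniformly in $v$,
$$\Big\|T(v)-\sum_iv_i^2b_i\Big\|=O(d^{-0.3})+O(d/\sqrt Q)\le\beta\tag{10}$$
for large $d$. The noise term depends only on the total number of queries, which is why no logarithm is lost.

For large $C$, Hoeffding's inequality and a union bound control the inner products of the $b_i$ before discarding, to within $\beta/2$. Discarding changes each by at most $\beta/2$. Hence, with high probability,
$$|\langle b_i,b_l\rangle-1_{i=l}|\le\beta\quad\text{for all }i,l.\tag{11}$$

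*Step 3: Rounding.* Enumerate a $\beta$-net of the unit sphere in $\mathbb R^K$. It can be built with $O(1/\beta)^K=\operatorname{poly}(d)$ points. For each point $\varepsilon$, maximize $\langle\varepsilon,T(v)\rangle$ over unit $v$ in the range of $\Pi$. This is an eigenvector computation. Keep the maximizer if the value is at least $1-6\beta$.

Every kept vector is close to an axis. Indeed, (10) and (11) give
$$(1-7\beta)^2\le\Big\|\sum_iv_i^2b_i\Big\|^2\le\max_iv_i^2+\beta,$$
so $\max_iv_i^2\ge1-15\beta$.

Conversely, almost every axis is found. Since $I-\Pi$ has rank at most $K$, all but $o(d)$ indices satisfy $\Pi_{ii}\ge1-\beta$. For such an $i$, take a net point with $\|\varepsilon-b_i\|\le2\beta$. By (10) and (11),
$$|\langle\varepsilon,T(v)\rangle-v_i^2|\le5\beta$$
for every admissible $v$. The normalized projection of the $i$th basis vector has $v_i^2=\Pi_{ii}$. So the maximizer is kept, and it satisfies $v_i^2\ge1-11\beta$.

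Finally, select a maximal set of kept vectors whose pairwise inner products are at most $1/2$ in absolute value. For small $\beta$, it has exactly one vector for each represented axis. Stack these vectors and pad with zero rows. The resulting matrix is within squared Frobenius distance $30\beta d+o(d)$ of some $\Sigma A$. Passing to the nearest orthogonal matrix $\hat A$ at most doubles the distance. $\blacksquare$
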